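# What Is a Level Worth? A Cube-Root Law for Classifier-Based Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

A multilevel sampler runs MCMC kernels along an annealing path and lets state-dependent classifiers decide when to leave each temperature. We determine how much these decisions can achieve. With $n$ steps and $L$ levels, the largest gain over fixed cooling schedules is $(n/L^3)^L$, up to a polylogarithmic factor per level. The gain saturates at $\exp(n^{1/3+o(1)})$, however many levels are used. The upper bounds hold for all kernels with bounded sensitivity to the temperature, and plain unadjusted Langevin kernels attain them. We also show that stopping alone is a universal sampler. One fixed family of Langevin kernels generates every distribution on the $d$-dimensional cube, to fixed accuracy, in $\tilde O(d^3)$ steps, and the exponent 3 is optimal. Finally, prescribing the intermediate distributions, as current multilevel training does, can forfeit the exponential speedup.

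## 1 Introduction

Let $\pi=r/Z$ be a density known up to its normalizing constant. Annealing approaches $\pi$ from a tractable density $p_0$ through the geometric path (Neal, 2001)

$$\pi_\beta\propto p_0^{1-\beta}r^\beta=p_0e^{-\beta H},\qquad H=\log(p_0/r),\qquad 0\le\beta\le1, \tag{1}$$

applying a Markov kernel $Q_\beta$ at each value of $\beta$. Usually the time spent at each value is fixed before the run.

Korolev et al. (2026) instead let classifiers look at the current state and decide when to move on. They formulate the sampler as a non-acyclic GFlowNet (Brunswic et al., 2024) and find the least expected trajectory length for a single uniformly ergodic kernel. For several levels they prove correctness, and their experiments improve as the number of levels grows from one to five. They attribute a benefit to the freedom to spend different amounts of time in different regions. The size of that benefit is left open. Their multilevel experiments do not isolate it, because the drift is learned along with the classifiers.

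We ask what stopping decisions can do when the kernels are fixed. Can they overcome exponential mixing times? What does another level add? Can they replace a learned drift? Our contributions are:

1. We bound the advantage of any state-dependent cooling rule over schedules that ignore the state. For kernels of unit sensitivity it is at most $(C(1+n/L^3))^L$, and at most $\exp(Cn^{1/3})$ for all $L$. No mixing, convexity or reversibility is assumed (Theorem 3.1).
2. We show that classifiers acting on fixed Langevin kernels generate arbitrary distributions in polynomially many steps. We determine the trade-off between levels and steps (Theorem 3.3).
3. We construct targets that $L$ levels sample in $n$ steps, while every schedule needs about $(n/L^3)^L$ steps. Each additional level therefore adds power, until the speedup reaches $\exp(n^{1/3-o(1)})$ (Theorem 3.5).
4. We show that samplers which match $\pi_{\beta_\ell}$ at each level are exponentially slow on these targets. With invariant kernels, such samplers never gain more than quadratically over annealing (Proposition 3.7).

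## 2 Background

### 2.1 Multilevel samplers and cooling rules

Fix an initial law $p_0$, kernels $(Q_\beta)_{\beta\in[0,1]}$ on a space $\mathcal S$, and levels $0\le\beta_1<\dots<\beta_L\le1$. A *multilevel sampler* is given by classifiers $\phi_1,\dots,\phi_L:\mathcal S\to[0,1]$. It starts from $X_0\sim p_0$ at level 1. In state $x$ at level $\ell$, it passes to level $\ell+1$ with probability $\phi_\ell(x)$, and otherwise takes a step of $Q_{\beta_\ell}$. On leaving level $L$ it outputs its state. We write $\tau$ for the number of kernel steps. The GFlowNet trajectory then has length $\tau+L$.

We also consider controllers with memory.

- A *cooling rule* draws $X_t\sim Q_{B_t}(X_{t-1},\cdot)$, where $B_1\le B_2\le\cdots$ lie in $[0,1]$. Each $B_t$ may depend on $X_0,\dots,X_{t-1}$ and an independent random seed.
- A *schedule* is a cooling rule in which $(B_t)$ is deterministic.
- An *$L$-level rule* has stopping times $0=\tau_0\le\dots\le\tau_L=\tau$. It uses $B_t=\beta_\ell$ for $\tau_{\ell-1}<t\le\tau_\ell$ and outputs $X_\tau$. When convenient, we continue the chain with $\beta_L$ after $\tau$.

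Every multilevel sampler is an $L$-level rule. The following converse is the classical occupation-measure argument (Derman and Strauch, 1966; Lovász and Winkler, 1995).

**Lemma 2.1.** *For every $L$-level rule with $\mathbb E\tau<\infty$, there is a multilevel sampler with the same output law and no larger $\mathbb E\tau$.*

The proof is in §B.1.

### 2.2 Sensitivity to the temperature

**Assumption 2.2.** The kernels have positive, jointly measurable densities $q_\beta(y\mid x)$ with respect to a common reference kernel, and

$$\int\frac{q_\beta(y\mid x)}{q_{\beta'}(y\mid x)}\,Q_\beta(x,dy)\le e^{\sigma^2(\beta-\beta')^2}\qquad\text{for all }x,\beta,\beta'.$$

We call $\sigma>0$ the *sensitivity*. For $p_0=\mathcal N(0,I)$, the unadjusted Langevin algorithm (ULA) along (1) is

$$X_t=(1-\gamma)X_{t-1}-\gamma B_t\nabla H(X_{t-1})+\sqrt{2\gamma}\,\xi_t,\qquad \xi_t\sim\mathcal N(0,I). \tag{2}$$

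A Gaussian integral gives $\sigma^2=\gamma\sup|\nabla H|^2/2$. Thus $\sigma\le1$ says that the displacement caused by $H$ in one step is at most the standard deviation of the noise.

The random-scan Gibbs sampler has $\sigma=J/2$ when changing one site changes $H$ by at most $J$. Indeed, each conditional log-partition function has second derivative at most $J^2/4$. The assumption also covers learned drifts that are Lipschitz in $\beta$, with fixed noise.

### 2.3 Related work on stopping rules and adaptive annealing

Lovász and Winkler (1995, 1998) developed the theory of optimal stopping rules for one finite Markov chain. Their local rule is the discrete form of a stopping classifier. Brunswic (2026) proves universality of generative flows under a mixing assumption on a frozen policy. Our question is how long the trajectories must be when there are several levels.

Most annealing theory concerns deterministic schedules. Hajek (1988) characterized their convergence, and Wegener (2005) showed that cooling can beat every constant temperature. The adaptive schedules of Štefankovič et al. (2009) adapt to the partition function of the instance. Gao et al. (2022) study state-dependent temperatures, with reheating allowed, through a Hamilton–Jacobi–Bellman equation. We know of no earlier matching bounds on the advantage of state-dependent cooling.

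The exponent $1/3$ occurs in two related problems. Blum et al. (2021) prove an $\tilde\Omega(n^{1/3})$ lower bound on the number of instances needed to learn a deterministic schedule, using walks that detect small temperature changes. Kotłowski et al. (2016) obtain regret $\tilde O(n^{1/3})$ in online isotonic regression by mixing over monotone sequences. Our upper bound adapts that mixture idea to controlled Markov chains. The principle that information limits the benefit of feedback is familiar from thermodynamics (Sagawa and Ueda, 2010).

## 3 The power of multilevel stopping

Throughout, $c$ and $C$ are positive absolute constants, and $\|\mu-\nu\|_{\rm TV}=\sup_E|\mu(E)-\nu(E)|$.

### 3.1 A limit on every cooling rule

A *random schedule* is a schedule drawn before the run, independently of the chain. One random schedule competes with all cooling rules at once.

**Theorem 3.1.** *Let Assumption 2.2 hold, fix $n\ge1$, and put $A=\sigma^2n$.*

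1. *There is a random schedule, depending only on $n$ and $\sigma$, whose path law $\bar P$ satisfies*
$$P(E)^2\le e^{1+7A^{1/3}}\,\bar P(E)$$
*for the path law $P$ of every cooling rule and every measurable set $E$ of paths $(X_0,\dots,X_n)$.*
2. *For any levels $\beta_1,\dots,\beta_L$, there is a random schedule on these levels such that, for every $L$-level rule and every $E$,*
$$P(E)^2\le e\,\bigl[49(1+A/L^3)\bigr]^{L-1}\,\bar P(E).$$

The proof is in §B.2. The ratio $A/L^3$ has a simple interpretation. Adjacent levels typically differ by $1/L$, and the chain needs about $L^2/\sigma^2$ steps to respond to that difference. With $n/L$ steps per level, a classifier has about $A/L^3$ distinguishable times at which to leave.

One consequence is that classifiers cannot cheaply repair many independent errors in mode weights.

**Corollary 3.2.** *Consider (2) on $\mathbb R^d$ with $H(x)=\sum_ih(x_i)$ and $|h'|\le g$, and put $A=n\gamma dg^2/2$. Suppose there is a set $U\subseteq\mathbb R$ such that $|\mathbb P(X_t^1\in U)-\pi(x_1\in U)|\ge\delta$ for every schedule and every $t\le n$. Then every rule with $\tau\le n$, with any number of levels, satisfies*

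$$\|\mathrm{Law}(X_\tau)-\pi\|_{\rm TV}\ge1-2e^{-d\delta^2/2}-\Bigl[(n+1)\,e^{1+7A^{1/3}-d\delta^2/2}\Bigr]^{1/2}.$$

For $n$ polynomial in $d$ and fixed $\delta$, correcting the weights therefore takes diffusion time $n\gamma$ of order at least $d^2/g^2$.

### 3.2 Universal sampling by stopping

We now fix the kernels in advance and let the target enter only through the classifiers.

An *architecture* consists of a state space, an initial law, kernels with sensitivity $\sigma=1$, $L$ levels, and a read-out map into $\mathbb R^d$. It is *$\varepsilon$-universal in $n$ steps* if the following holds for every probability measure $\mu$ on $[-1,1]^d$. Some choice of classifiers has $\mathbb E\tau\le n$, and its read-out $\hat Y$ can be coupled with $Y\sim\mu$ so that

$$\mathbb P\bigl(|\hat Y-Y|_\infty>\varepsilon\bigr)\le\varepsilon.$$

Let $n^*(d,L,\varepsilon)$ be the least positive integer $n$ for which such an architecture exists.

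**Theorem 3.3.** *Let $\varepsilon$ be smaller than an absolute constant. If $L$ divides $d$, then*

$$L^3\Bigl(\frac c\varepsilon\Bigr)^{d/L}\le n^*(d,L,\varepsilon)\le L^3\Bigl(\frac C\varepsilon\Bigr)^{d/L+29}\log^{29}(2L).$$

*The upper bound is attained by the ULA kernels (2) for an explicit potential on $\mathbb R^{1+d}$, with the last $d$ coordinates as read-out. For every $L$,*

$$n^*(d,L,\varepsilon)\ge c\,d^3\log^3(1/\varepsilon).$$

The proof is in §B.3. At fixed accuracy, one level costs exponentially many steps and $d$ levels cost $\tilde\Theta(d^3)$. More levels cannot lower the exponent. No condition is placed on the modes of $\mu$ or on the barriers between them. Adding $\mathcal N(0,s^2I)$ noise to the read-out gives total variation error at most $\varepsilon+\varepsilon\sqrt d/s$ from $\mu*\mathcal N(0,s^2I)$.

Some bound on the sensitivity is needed for a lower bound. If level $\ell$ could simply resample coordinate $\ell$, the scheme would be an autoregressive rejection sampler. Annealed Langevin kernels move all coordinates at once and depend on the level through one scalar. The theorem says that they can still imitate such a sampler, at cubic cost. For $\sigma>1$, the same proof gives the lower bounds for $\sigma^2n$ in place of $n$.

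**Construction.** One coordinate acts as a thermometer, with position approximately proportional to $\beta$. The other coordinates are divided into $L$ blocks. When the thermometer passes its $\ell$-th mark, a fine periodic potential locks block $\ell$ in place. The controller waits until that block reaches the desired position and then cools.

**Remark 3.4.** These classifiers can be trained by supervised learning when samples of $\mu$ are available. Simulate the rule of §B.3 with $Y$ a data point, and label each state by whether the rule leaves its level there. The classifier in Lemma 2.1 is the conditional probability of that label. By the chain rule for relative entropy and the inequality $F'\le F$ in §B.1, the excess cross-entropy per trajectory bounds the KL divergence from the ideal output law to the learned one.

### 3.3 Separation from annealing and a hierarchy of levels

We return to the usual setting, in which the target is the endpoint of the path (1).

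**Theorem 3.5.** *Let $n$ be sufficiently large and let $\lambda=\lceil\log_2n\rceil$. Let $L\ge1$ satisfy $2L^3\lambda^{30}\le n$, and put*

$$d=L\Bigl\lfloor\log_2\frac n{L^3\lambda^{30}}\Bigr\rfloor.$$

*There are a target $\pi$ on $\mathbb R^{1+d}$ with Lipschitz score, a step size for which (2) has $\sigma\le1$, and a set $\mathcal O$ with $\pi(\mathcal O)\ge1-1/\lambda$, such that:*

1. *Some $L$-level sampler has $\mathbb E\tau\le n$ and $\|\mathrm{Law}(X_\tau)-\pi\|_{\rm TV}\le1/\lambda$.*
2. *Every deterministic temperature sequence, even with reheating, visits $\mathcal O$ within $k$ steps with probability at most $(k+1)2^{-d}$.*
3. *Every $K$-level rule with $\|\mathrm{Law}(X_\tau)-\pi\|_{\rm TV}\le1/4$ has $\mathbb E\tau+1\ge2^{d/K}/9$.*
4. *Every $K$-level rule with $\beta_K=1$ and $\sum_{\ell=1}^K\|\mathrm{Law}(X_{\tau_\ell})-\pi_{\beta_\ell}\|_{\rm TV}\le1/20$ has $\mathbb E\tau+K\ge2^{d/2}/3$.*

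*In statements 2–4 the levels and step sizes are arbitrary.*

The proof is in §B.4. For fixed $L\ge2$, removing one level raises the cost from $n$ to at least $n^{L/(L-1)-o(1)}$. A single level needs at least $n^{L-o(1)}$ steps. For the largest admissible $L$, annealing and single-level stopping both need at least $\exp(cn^{1/3}/\log^{10}n)$ steps.

To compare the upper and lower bounds directly, consider kernels with $\sigma=1$ and a set $U$ that some $L$-level rule visits within $n$ steps with probability at least $1/2$. Let $p(U)$ be the supremum of $\mathbb P(X_t\in U)$ over schedules and $t\le n$. Define $\mathrm{Gap}(n,L)$ as the supremum of $1/p(U)$ over all such instances.

**Corollary 3.6 (cube-root law).** *For $n,\lambda,L$ as in Theorem 3.5,*

$$\Bigl(\frac n{2L^3\lambda^{30}}\Bigr)^L\le\mathrm{Gap}(n,L)\le\Bigl(147\Bigl(1+\frac n{L^3}\Bigr)\Bigr)^L.$$

*With no restriction on the number of levels,*

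$$\frac{c\,n^{1/3}}{\log^{10}n}\le\log\sup_{L\ge1}\mathrm{Gap}(n,L)\le Cn^{1/3}.$$

The proof is in §B.5.

### 3.4 The cost of prescribing intermediate targets

The multilevel objective of Korolev et al. (2026) imposes trajectory balance separately between $\pi_{\beta_{\ell-1}}$ and $\pi_{\beta_\ell}$. A solution has $X_{\tau_\ell}\sim\pi_{\beta_\ell}$ for every $\ell$. With ULA kernels, statement 4 of Theorem 3.5 shows that this constraint can make trajectories exponentially longer. With invariant kernels, it limits the gain on every target.

**Proposition 3.7.** *Suppose $Q_{\beta_\ell}$ leaves $\pi_{\beta_\ell}$ invariant and $\beta_L=1$. Suppose an $L$-level rule has $X_{\tau_\ell}\sim\pi_{\beta_\ell}$ for all $\ell$ and $0<\mathbb E\tau<\infty$. Then, for every $\varepsilon>0$, a random schedule with a state-independent number of steps, at most $L\,\mathbb E\tau/\varepsilon$, samples $\pi$ with total variation error at most $\varepsilon$.*

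The proof in §B.6 applies the averaging argument of Lovász and Winkler (1998) at each level. Since $L\,\mathbb E\tau\le(\mathbb E\tau+L)^2$, the gain is at most quadratic in the trajectory length. The fast samplers above behave differently. They commit to the right basin early, while it still has little mass under $\pi_\beta$.

## 4 Conclusion

Each level of classifier-based stopping is worth up to a factor of about $n/L^3$, and the total gain ends near $L=n^{1/3}$. This is enough to beat every annealing schedule exponentially and to make stopping a universal sampler in cubic time. The results suggest training multilevel samplers end to end, with the intermediate distributions left free.

Our theorems concern the best possible classifiers. They do not show that those classifiers can be found efficiently from evaluations of $r$ alone. The potentials attaining the bounds are constructed for that purpose, and the logarithmic factors are not optimized.

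## A Details of the construction

### A.1 Parameters and potentials

Let $L,m\ge1$ be integers and put $d=Lm$. Let $\lambda$ be an integer larger than a sufficiently large absolute constant, and let $a\in[\lambda^{-2},1]$. Throughout this appendix we assume

$$m\le\lambda,\qquad n_0:=L^3\lambda^{29}a^{-m}\le e^\lambda. \tag{3}$$

All implied constants are absolute. Set

$$w=\frac1{20\lambda},\quad b=\lambda^5,\quad G=2L\lambda^{13},\quad\gamma=G^{-2},\quad\beta_\ell=\frac{L+\ell}{2L},\quad c_\ell=G\beta_\ell.$$

Then $\beta_\ell\ge1/2$, $c_{\ell+1}-c_\ell=\lambda^{13}$, and $d,G^2\le n_0\le e^\lambda$. A *round* consists of $\lambda/\gamma$ steps. Its contraction factor is

$$(1-\gamma)^{\lambda/\gamma}\le e^{-\lambda}\le G^{-2}. \tag{4}$$

We use three scalar functions, each with Lipschitz derivative.

- The step $\theta$ equals $0$ on $(-\infty,0]$, equals $3u^2-2u^3$ on $[0,1]$, and equals $1$ on $[1,\infty)$. It satisfies $0\le\theta'\le3/2$ and $(\theta')^2\le12(1-\theta)$.
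- The lock is $\chi(u)=\lambda^4w(1-\cos(u/w))$ for $|u|\le R$ and zero otherwise. Here $R\in[3,4]$ is a multiple of the period. Thus $0\le\chi\le\lambda^3/10$ and $|\chi'|\le\lambda^4$.
- The capped identity is $f(u)=\int_0^u(1-\theta(v-2b))\,dv$. It is nondecreasing, equals $u$ for $u\le2b$, and is at most $\min(u,2b+1)$.

Write a state as $(z,x)\in\mathbb R\times\mathbb R^d$, and divide $\{1,\dots,d\}$ into blocks $I_1,\dots,I_L$ of size $m$. Define

$$H_0(z,x)=-Gz+\sum_{\ell<L}\theta(z-c_\ell-\lambda^5)\sum_{i\in I_\ell}\chi(x^i),$$

$$N(x)=b\prod_{j=1}^d\theta(x^j/w)\sum_{i=1}^df(x^i).$$

We use $H=H_0-\kappa N$ with $\kappa\in\{0,1\}$, and $p_0=\mathcal N(0,I)$. The factor $\theta(z-c_\ell-\lambda^5)$ is called *gate $\ell$*.

The function $H_0$ is even in each $x^i$. The function $N$ is nonnegative and nondecreasing in each coordinate. Both $N$ and $\nabla N$ vanish outside

$$\mathcal O=\{(z,x):x^i>0\text{ for all }i\}.$$

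At most one gate has nonzero derivative at any $z$, so

$$0\le\partial_zH+G\le\lambda^4,\qquad|\partial_{x^i}H_0|\le\lambda^4. \tag{5}$$

With $\theta_j=\theta(x^j/w)$, we have

$$\Bigl|\nabla\prod_j\theta_j\Bigr|^2\le\frac{12}{w^2}\sum_i(1-\theta_i)\prod_{j\ne i}\theta_j\le\frac{12}{w^2}.$$

The last sum is at most one because it is the probability of exactly one failure in independent trials. Hence $|\nabla N|=O(db^2/w)=O(L\lambda^{12})$. Together with (5), this gives $|\nabla H|\le\sqrt2\,G$. The kernels (2) therefore have $\sigma\le1$.

### A.2 Locking a block

Write $X_t=(z_t,x_t)$. Let $\zeta_0=X_0$ and $\zeta_t=(1-\gamma)\zeta_{t-1}+\sqrt{2\gamma}\,\xi_t$, with the same noise as in (2). Coordinate $0$ corresponds to $z$. Each $\zeta_t^i$ is a centered Gaussian with variance at most $2$.

Let $\mathcal G$ be the event that, for all $0\le i\le d$ and $0\le s\le t\le n_0$,

$$|\zeta_t^i|\le\lambda,\qquad\Bigl|\sqrt{2\gamma}\sum_{s<k\le t}\xi_k^i\Bigr|\le\lambda\sqrt{\gamma(t-s)}.$$

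Each inequality fails with probability at most $2e^{-\lambda^2/4}$, and there are $O(e^{3\lambda})$ of them. Thus $\mathbb P(\mathcal G^c)\le e^{-\lambda}$. All pathwise statements below concern times up to $n_0$.

**A crossing estimate.** By the *drift* of $x^i$ we mean $-x^i-B_t\partial_{x^i}H$. It is always at least $-x^i-\lambda^4$. Work on $\mathcal G$ and let $|v|\le3$. One step from $x^i\ge v$ lands at or above

$$(1-\gamma)v-\gamma\lambda^4-\lambda\sqrt\gamma\ge v-w/4.$$

Suppose $x^i$ moves from $[v,\infty)$ to below $v-w$. Let $t$ be the first time it is below $v-w$, and let $s-1$ be its last earlier time in $[v,\infty)$. Then $s<t$, $x_s^i\ge v-w/4$, and $x_k^i\in[v-w,v]$ for $s\le k<t$. If the drift at these times is at least $g$, then

$$3w/4\le\lambda\sqrt u-gu,\qquad u=\gamma(t-s). \tag{6}$$

Since $w=1/(20\lambda)$, such a crossing is impossible in each of two cases:

- **(a)** $g=-2\lambda^4$ and $u\le5\lambda^{-8}$. The right side of (6) is then $O(\lambda^{-3})$.
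- **(b)** $g=\lambda^4/5$ and $u$ is arbitrary. The right side is at most $\lambda^2/(4g)=O(\lambda^{-2})$.

**Lemma A.1.** *Consider an $L$-level rule that spends at least one round at each level. On $\mathcal G$, the following hold for $i\in I_\ell$.*

1. *For $t\le\tau_\ell$ we have $x_t^i\ge\zeta_t^i$, with equality if $\kappa=0$.*
2. *Let $\ell<L$ and $|y|\le2$. If $x_{\tau_\ell}^i\ge y$, then $x_t^i\ge y-9w$ for all $t\ge\tau_\ell$. If $\kappa=0$ and $x_{\tau_\ell}^i\le y$, then $x_t^i\le y+9w$ for all $t\ge\tau_\ell$.*

*Proof.* Define $\bar z_0=0$ and $\bar z_t=(1-\gamma)\bar z_{t-1}+\gamma GB_t$. Since $B_t$ is nondecreasing, $\bar z_t$ is nondecreasing and at most $GB_t$. By (5), $z_t-\zeta_t^0-\bar z_t\in[-\lambda^4,0]$. On $\mathcal G$ it follows that

$$|z_t-\bar z_t|\le\lambda^5. \tag{7}$$

For $t\le\tau_\ell$ we have $\bar z_t\le c_\ell$, so gate $\ell$ is zero. Block $L$ has no gate. The only remaining difference between the recursions for $x^i$ and $\zeta^i$ is the term $\gamma\kappa B_t\partial_{x^i}N\ge0$. This proves statement 1.

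Now let $\ell<L$. By (4), $\bar z_{\tau_\ell}\ge c_\ell-1$. Afterwards $GB_t\ge c_\ell+\lambda^{13}$. Hence $\bar z$ increases by at least $\gamma\lambda^{13}/2$ per step until it reaches $c_\ell+2\lambda^5+1$. This takes $k_0$ steps, with $\gamma k_0\le5\lambda^{-8}$. By (7), gate $\ell$ equals one from then on.

Case (a), with $v=y$, shows that $x^i\ge y-w$ during these $k_0$ steps. The period of $\chi$ is less than $7w$. So $[y-9w,y-w]$ contains an interval $[v-w,v]$ on which $-\chi'\ge\lambda^4/2$. Once the gate equals one, the drift on this interval is at least $\lambda^4/4-3\ge\lambda^4/5$. By case (b), $x^i$ never drops below $v-w\ge y-9w$.

When $\kappa=0$, the upper bound follows by changing the signs of $x^i$ and its noise. ∎

### A.3 The steering rule

Let $U_1,\dots,U_d$ be intervals, each of standard Gaussian measure at least $a$. At level $\ell$, the *steering rule* checks after every round whether $x^i\in U_i$ for all $i\in I_\ell$. It leaves the level at the first successful check, or after $\lceil4\lambda a^{-m}\rceil$ failed checks.

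Even with three extra rounds at the last level, the number of steps is at most

$$(5L\lambda a^{-m}+3)\,\lambda G^2\le32L^3\lambda^{28}a^{-m}\le n_0. \tag{8}$$

**Lemma A.2.** *Suppose that $\kappa=0$, or that every $U_i$ is unbounded above. With probability at least $1-2e^{-\lambda}$, the event $\mathcal G$ holds and every level ends with a successful check.*

*Proof.* Condition on the past at the start of a round, and suppose $|\zeta|_\infty\le\lambda$ at that time. At the end of the round, the coordinates of $\zeta$ are conditionally independent Gaussians. By (4), their means are at most $\lambda\gamma$ in absolute value and their variances are $1+O(\gamma)$. Each is therefore within $\lambda^{-4}$ of $\mathcal N(0,1)$ in total variation.

So $\zeta^i\in U_i$ for all $i\in I_\ell$ with conditional probability at least

$$(a-\lambda^{-4})^m\ge a^m(1-\lambda^{-2})^m\ge a^m/2.$$

On $\mathcal G$, this event implies a successful check, by statement 1 of Lemma A.1. The probability that $\mathcal G$ holds and all checks at level $\ell$ fail is thus at most $(1-a^m/2)^{4\lambda a^{-m}}\le e^{-2\lambda}$. Sum over the $L\le e^\lambda$ levels and add $\mathbb P(\mathcal G^c)$. ∎

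## B Proofs of results in the main text

### B.1 Proof of Lemma 2.1

Let $\nu_\ell=\mathrm{Law}(X_{\tau_\ell})$, and define the finite measure

$$O_\ell(U)=\mathbb E\sum_{\tau_{\ell-1}\le t<\tau_\ell}\mathbf 1\{X_t\in U\}.$$

Count the visits at times $\tau_{\ell-1}\le t\le\tau_\ell$, separating either the last time or the first. This gives

$$F:=O_\ell+\nu_\ell=\nu_{\ell-1}+O_\ell Q_{\beta_\ell}. \tag{9}$$

Set $\phi_\ell=d\nu_\ell/dF$ and $T\mu=((1-\phi_\ell)\mu)Q_{\beta_\ell}$. Then $F=\nu_{\ell-1}+TF$.

A sampler that enters level $\ell$ with law $\nu_{\ell-1}$ and uses $\phi_\ell$ has occupation measure $F'=\sum_{k\ge0}T^k\nu_{\ell-1}$. Iterating the last identity gives $F'\le F$. In particular, the sampler leaves the level almost surely. Its exit law is $\phi_\ell F'\le\nu_\ell$. Both are probability measures, so they are equal. Its expected number of steps at this level is $\int(1-\phi_\ell)\,dF'\le O_\ell(\mathcal S)$. Induction on $\ell$ completes the proof. ∎

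### B.2 Proof of Theorem 3.1 and Corollary 3.2

**Proof of Theorem 3.1.** The random schedule will not depend on the rule. We may therefore condition on the seed and assume that $B_t$ is a function of $X_0,\dots,X_{t-1}$.

We treat both statements together. Let $g_1<\dots<g_K$ be a grid in $[0,1]$. Suppose there are indices $1=a_0\le a_1\le\dots\le a_n$, with $a_t$ determined by $B_t$, such that $|B_t-g_{a_t}|\le\eta$. We claim that

$$P(E)^2\le e^{1+2A\eta^2}\bigl[49(1+A/K^3)\bigr]^{K-1}\bar P(E). \tag{10}$$

*The random schedule.* Put $p=K/(n+K)$ and $J_0=1$. At each step, $J$ stays unchanged with probability $1-p$. Otherwise it increases by $k\ge1$ with probability $2^{-k}$, capped at $K$. Step $t$ of the chain uses $g_{J_t}$. The transition matrix $\Pi$ of $J$ satisfies

$$\Pi(i,i)\ge1-p,\qquad\Pi(i,j)\ge p\,2^{i-j}\quad(i<j).$$

Define $W_0(j)=\mathbf 1\{j=1\}$ and

$$y_t(j)=\frac{q_{B_t}(X_t\mid X_{t-1})}{q_{g_j}(X_t\mid X_{t-1})},\qquad W_t(j)=\frac1{y_t(j)}\sum_iW_{t-1}(i)\,\Pi(i,j).$$

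Summing over the paths of $J$ shows that $d\bar P/dP=\sum_jW_n(j)$.

*A potential.* Set

$$u_k=\sqrt{2A/K}\,(g_{k+1}-g_k),\qquad v_j=\prod_{k<j}2(1+u_k)^2,\qquad M_t=\sum_{j\le a_t}v_jW_t(j).$$

Then $M_0=1$ and $M_t>0$.

Condition on $X_0,\dots,X_{t-1}$, and write $\mathbb E_{t-1}$ for the conditional expectation under $P$. Abbreviate $a_t$ to $a$. We have $M_t=\sum_{j\le a}\omega_j/y_t(j)$, where the coefficients $\omega_j=v_j\sum_iW_{t-1}(i)\Pi(i,j)$ are known. Assumption 2.2 gives

$$\mathbb E_{t-1}\,y_t(j)\le e^{2\sigma^2\eta^2}e^{2\sigma^2(g_a-g_j)^2}.$$

The map $y\mapsto(\sum_j\omega_j/y_j)^{-1}$ is a multiple of a weighted harmonic mean, so it is concave and nondecreasing. By Jensen's inequality,

$$\mathbb E_{t-1}\frac1{M_t}\le\frac{e^{2\sigma^2\eta^2}}{\sum_{j\le a}\omega_je^{-2\sigma^2(g_a-g_j)^2}}. \tag{11}$$

We show that, for each $i\le a$, the coefficient of $W_{t-1}(i)$ in this denominator is at least $(1-p)v_i$. For $i=a$, keep the term $j=a$. For $i<a$, keep the terms $j=i$ and $j=a$. They contribute at least

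$$(1-p)v_i\bigl(1-2\sigma^2(g_a-g_i)^2\bigr)+p\,2^{i-a}v_a.$$

Since $pA/K=(1-p)\sigma^2$,

$$p\,2^{i-a}v_a=p\,v_i\prod_{k=i}^{a-1}(1+u_k)^2\ge p\,v_i\Bigl(\sum_{k=i}^{a-1}u_k\Bigr)^2=2(1-p)\sigma^2v_i(g_a-g_i)^2.$$

This proves the bound on the coefficient. Because $a_{t-1}\le a$, the denominator in (11) is at least $(1-p)M_{t-1}$. Iterating gives

$$\mathbb E_P[1/M_n]\le e^{2A\eta^2}(1-p)^{-n}\le e^{2A\eta^2+K}.$$

*Conclusion.* We have $d\bar P/dP\ge M_n/v_K$. By Cauchy–Schwarz,

$$P(E)^2\le\bar P(E)\,\mathbb E_P\Bigl[\frac{dP}{d\bar P}\Bigr]\le v_K\,e^{2A\eta^2+K}\,\bar P(E).$$

For $K=1$ we have $v_K=1$. For $K\ge2$, the average of the $u_k$ is at most $\sqrt{8A/K^3}$. The inequality of arithmetic and geometric means then gives

$$v_K\le\Bigl[2\bigl(1+\sqrt{8A/K^3}\bigr)^2\Bigr]^{K-1}\le\bigl[18(1+A/K^3)\bigr]^{K-1}.$$

As $18e<49$, this proves (10).

For statement 2, take the levels as the grid and $\eta=0$. For statement 1, take $K=\lceil A^{1/3}\rceil$, $g_j=j/K$, $a_t=\max(1,\lceil KB_t\rceil)$ and $\eta=1/K$. The logarithm of the factor in (10) is then at most $1+(2+\log98)A^{1/3}\le1+7A^{1/3}$. ∎

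**Proof of Corollary 3.2.** Let $V$ be the set of $x$ for which the fraction of coordinates in $U$ is within $\delta/2$ of $\pi(x_1\in U)$. Hoeffding's inequality gives $\pi(V)\ge1-2e^{-d\delta^2/2}$.

Under a schedule, the coordinates of $X_t$ are independent and identically distributed. Hence $\mathbb P(X_t\in V)\le e^{-d\delta^2/2}$. A random schedule therefore visits $V$ by time $n$ with probability at most $(n+1)e^{-d\delta^2/2}$. Apply statement 1 of Theorem 3.1 to this event. ∎

### B.3 Proof of Theorem 3.3

**Upper bound.** Use §A with

$$\kappa=0,\qquad m=d/L,\qquad a=\varepsilon/8,\qquad\lambda=\lceil C_0m\log(2L)/\varepsilon\rceil.$$

For a large absolute constant $C_0$, we have $a\ge\lambda^{-2}$, $m\le\lambda$, and

$$\log n_0=3\log L+29\log\lambda+m\log(8/\varepsilon)\le\lambda.$$

Thus (3) holds. The kernels and levels do not depend on $\mu$.

Use $Y\sim\mu$ as the seed, and run the steering rule with $U_i=[Y_i-\varepsilon/2,Y_i+\varepsilon/2]$. These intervals lie in $[-3/2,3/2]$, where the standard Gaussian density exceeds $1/8$. So each has measure at least $a$.

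By Lemmas A.1 and A.2, with probability at least $1-2e^{-\lambda}\ge1-\varepsilon$, the output satisfies

$$|x_\tau-Y|_\infty\le\varepsilon/2+9w\le\varepsilon.$$

The last block needs no lock, because the rule stops at its successful check. By (8) and $m^{29}\le C^m$,

$$\tau\le n_0\le L^3(C/\varepsilon)^{m+29}\log^{29}(2L).$$

Lemma 2.1 replaces this rule by classifiers that depend only on the state and the level.

**Lower bounds.** Suppose an architecture is $\varepsilon$-universal in $n$ steps, with $\varepsilon\le1/4$. Choose $M\ge(2\varepsilon)^{-d}$ points of $[-1,1]^d$ on a grid of spacing $3\varepsilon$. For each point, consider the states whose read-out is within $\varepsilon$ of it. These sets $V_1,\dots,V_M$ are disjoint.

Apply universality to the point mass at the $j$-th point. By Markov's inequality, the resulting sampler visits $V_j$ within $2n$ steps with probability at least $1/4$. Let $\Gamma$ be either factor in Theorem 3.1 at horizon $2n$. One and the same random schedule then visits each $V_j$ with probability at least $1/(16\Gamma)$. A path visits at most $2n+1$ of these sets, so

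$$(2\varepsilon)^{-d}\le16(2n+1)\,\Gamma. \tag{12}$$

With the first factor, (12) gives $d\log(1/(2\varepsilon))\le Cn^{1/3}$. This is the bound for arbitrary $L$.

For the second factor, use $2n+1\le3^L(1+2n/L^3)$ and $16e<49$. Then (12) gives

$$(2\varepsilon)^{-d/L}\le147(1+2n/L^3).$$

For $L\le d$ and small $\varepsilon$, this implies $n\ge L^3(c/\varepsilon)^{d/L}$. ∎

### B.4 Proof of Theorem 3.5

Use §A with $\kappa=1$, $m=d/L$, $U_i=[1/\lambda,\infty)$ and $a=(1-1/\lambda)/2$. Each $U_i$ has Gaussian measure at least $a$. Also $1\le m\le\lambda$ and $a^{-m}\le4\cdot2^m$. Hence $n_0\le4n/\lambda\le n\le e^\lambda$, and (3) holds. Put $r=p_0e^{-H}$ and $\mu_*=(G,b,\dots,b)$.

**The target.** The definitions of $H_0$ and $N$ give

$$r(z,x)\le p_0(z,x)\,e^{Gz}\bigl(1+e^{b\sum_ix^i}\bigr).$$

On $\mathcal B=\mathbb R\times[R,2b]^d$ we have exactly $r=p_0e^{Gz+b\sum_ix^i}$.

After division by $e^{G^2/2+db^2/2}$, the function $r$ agrees on $\mathcal B$ with the density of $\mathcal N(\mu_*,I)$. Outside $\mathcal B$, both have mass at most $2de^{-b^2/8}+e^{-db^2/2}$. Therefore

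$$\|\pi-\mathcal N(\mu_*,I)\|_{\rm TV}=O(e^{-\lambda}),\qquad\pi(\mathcal O)\ge1-O(e^{-\lambda}). \tag{13}$$

**Statement 1.** Run the steering rule, and let $s$ be the time at which it would stop. Continue at the last level for three more rounds, and then stop. By (8), $\tau\le n$.

Work on the event of Lemma A.2. By Lemma A.1, every coordinate of $x_s$ is at least $1/\lambda-9w=11w$. As long as all coordinates are at least $w$, we have $\partial_{x^i}N=bf'(x^i)$. A coordinate in $[w,2w]$ then has drift at least $b-\lambda^4-1\ge\lambda^4/5$. Apply case (b) of the crossing estimate to the first coordinate that would fall below $w$. It follows that all coordinates stay at least $w$ after time $s$.

Let $e_t=x_t^i-\zeta_t^i$. Then $e_0=0$ and

$$e_{t+1}=(1-\gamma)e_t-\gamma B_{t+1}\partial_{x^i}H(X_t),$$

so $|e_t|\le2G$ at all times. After time $s$ we have $B_t=1$ and $-\partial_{x^i}H\le b+\lambda^4$. By (4), from the end of the first extra round onward,

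$$x_t^i\le b+\lambda^4+1+\lambda\le2b.$$

Hence $f'(x_t^i)=1$ and $-\partial_{x^i}H\ge b-\lambda^4$ from then on. Let $s'$ be the end of the second extra round. For $t\ge s'$, (4) gives

$$x_t^i\ge b-\lambda^4-1-\lambda>R.$$

During the third round the chain thus follows the linear recursion

$$X_{t+1}=(1-\gamma)X_t+\gamma\mu_*+\sqrt{2\gamma}\,\xi_{t+1}. \tag{14}$$

These bounds and (7) also give $|X_{s'}-\mu_*|\le G$.

On the whole probability space, let $\tilde X$ be the result of running (14) for one round from $X_{s'}$, with the same noise. Since $s'$ is a stopping time, $\tilde X$ is conditionally Gaussian with covariance $(1+O(\gamma))I$. When $|X_{s'}-\mu_*|\le G$, its conditional mean is within $1/G$ of $\mu_*$. Its conditional law is then within $O(1/G+\gamma\sqrt d)=O(1/G)$ of $\mathcal N(\mu_*,I)$ in total variation.

On the event of Lemma A.2 we have $X_\tau=\tilde X$. Together with (13), this yields

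$$\|\mathrm{Law}(X_\tau)-\pi\|_{\rm TV}=O(1/G+e^{-\lambda})\le1/\lambda.$$

Lemma 2.1 supplies the classifiers.

**Statement 2.** Drive the chains for $H$ and $H_0$ by the same initial state and noise. They agree up to and including their first visit to $\mathcal O$. For deterministic temperatures and step sizes, the law of the $H_0$ chain is invariant under all sign changes of the $x^i$. At any given time it therefore lies in $\mathcal O$ with probability at most $2^{-d}$. Sum over the times $0,\dots,k$.

**Statement 3.** Suppose a $K$-level rule first visits $\mathcal O$ by time $k$. The numbers of steps taken at the $K$ levels up to that visit have at most $(k+1)^K$ possible values. Each value determines a finite schedule, and the $H_0$ chain with that schedule and the same noise must end in $\mathcal O$. Hence

$$\mathbb P(X_\tau\in\mathcal O,\ \tau\le k)\le(k+1)^K2^{-d}.$$

Assume $\mathbb E\tau<\infty$ and take $k=\lfloor3\mathbb E\tau\rfloor$. By (13) and Markov's inequality, the left side is at least $1-1/\lambda-1/4-1/3\ge1/3$. Thus $3\mathbb E\tau+1\ge2^{d/K}/3$, which gives the claim.

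**Statement 4.** Put $\beta_0=0$, and let $\pi_\beta^0\propto p_0e^{-\beta H_0}$. Since $N\ge0$, the normalizing constant of $\pi_\beta$ is at least that of $\pi_\beta^0$. Therefore $\pi_\beta\le\pi_\beta^0$ outside $\mathcal O$. The measure $\pi_\beta^0$ is invariant under sign changes.

By the argument for statement 2, the probability that level $\ell$ begins outside $\mathcal O$ and visits it within its first $k$ steps is at most

$$k2^{-d}+\|\mathrm{Law}(X_{\tau_{\ell-1}})-\pi_{\beta_{\ell-1}}\|_{\rm TV}.$$

This happens at some level whenever $X_0\notin\mathcal O$, $X_\tau\in\mathcal O$ and $\tau\le k$.

Assume $\mathbb E\tau<\infty$ and take $k=\lfloor4\mathbb E\tau\rfloor$. Sum over the levels, using the error at level $K$ to bound $\mathbb P(X_\tau\in\mathcal O)$ from below. We obtain

$$Kk2^{-d}\ge\pi(\mathcal O)-2^{-d}-\tfrac14-\tfrac1{20}\ge\tfrac16.$$

Thus $K\,\mathbb E\tau\ge2^d/24$, and $\mathbb E\tau+K\ge2\sqrt{K\,\mathbb E\tau}\ge2^{d/2}/3$. ∎

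### B.5 Proof of Corollary 3.6

Suppose a rule visits $U$ within $n$ steps with probability at least $1/2$. Let $\Gamma$ be either factor in Theorem 3.1. The random schedule visits $U$ with probability at least $1/(4\Gamma)$, so $1/p(U)\le4(n+1)\Gamma$. Using $n+1\le3^L(1+n/L^3)$ for the second factor, we obtain both upper bounds.

For the lower bounds, use the parameters and intervals of §B.4 with $\kappa=0$. By Lemmas A.1 and A.2, the steering rule ends in $\mathcal O$ within $n$ steps with probability at least $1/2$. By symmetry, $p(\mathcal O)\le2^{-d}$. Hence

$$\mathrm{Gap}(n,L)\ge2^d\ge\Bigl(\frac n{2L^3\lambda^{30}}\Bigr)^L.$$

For the last lower bound, take $L=\lfloor(n/(2\lambda^{30}))^{1/3}\rfloor$ and use $d\ge L$. ∎

### B.6 Proof of Proposition 3.7

Put $\beta_0=0$, $k=\lceil\mathbb E\tau/\varepsilon\rceil$ and $S_\ell=k^{-1}\sum_{j=0}^{k-1}Q_{\beta_\ell}^j$. By (9),

$$\pi_{\beta_{\ell-1}}-\pi_{\beta_\ell}=O_\ell-O_\ell Q_{\beta_\ell}.$$

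Apply $S_\ell$ and use invariance. The sum telescopes, and

$$\|\pi_{\beta_{\ell-1}}S_\ell-\pi_{\beta_\ell}\|_{\rm TV}=\frac1k\|O_\ell-O_\ell Q_{\beta_\ell}^k\|_{\rm TV}\le\frac{\mathbb E(\tau_\ell-\tau_{\ell-1})}k.$$

Markov kernels contract total variation, so $\|p_0S_1\cdots S_L-\pi\|_{\rm TV}\le\mathbb E\tau/k\le\varepsilon$. This law is produced by taking an independent, uniformly random number of steps in $\{0,\dots,k-1\}$ at each level. The total is at most $L(k-1)\le L\,\mathbb E\tau/\varepsilon$. ∎
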